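# The Price of Cumulative Ties for Hybrid Regret Bounds in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ito (2021) proved two guarantees for multi-armed bandits with $K$ arms and $T$ rounds. The first is that, under a self-bounding constraint, Tsallis-INF has logarithmic regret with several optimal arms, provided that these arms are tied in every round. The second is a hybrid data-dependent bound for another algorithm, whose leading term is $O(\sqrt{KV_1\log T})$ for losses of path length $V_1$. This paper determines the cost of extending the first guarantee to arms that are tied only in expected *total* loss.

There are two contributions, both for pseudo-regret against adaptive adversaries. (i) Every algorithm with the extended guarantee has worst-case regret $\Omega(\sqrt{KT\log T})$ for large $T\ge K^4$. It also has regret $\Omega(K\sqrt{V_1\log T})$ at path length $V_1$ when $\max\{K^3,T^{\Omega(1)}\}\le V_1\le T/K$. Both statements assume $K\ge3$. Thus the extension loses a factor $\sqrt{\log T}$ against Tsallis-INF and a factor $\sqrt K$ against the hybrid bound. (ii) One algorithm, given only $K$ and $T$, has the extended guarantee and matches both lower bounds. Its regret against the average of any set of arms is bounded in terms of the pulls of arms outside that set. It also retains the known bounds in terms of cumulative loss and max-norm variation.

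**Keywords:** multi-armed bandit, lower bound, multiple optimal arms, best-of-both-worlds, path-length regret bound

## 1. Introduction

In the multi-armed bandit (MAB) problem, a player picks an arm $i^t\in[K]$ in each round $t\in[T]$ and sees only the entry $\ell^t_{i^t}$ of a loss vector $\ell^t\in[0,1]^K$. We write

$$L_i=\mathbf E\Big[\sum_{t=1}^T\ell_i^t\Big],\qquad R_i^T=\mathbf E\Big[\sum_{t=1}^T\ell^t_{i^t}\Big]-L_i,\qquad R^T=\max_{i\in[K]}R_i^T. \tag{1}$$

An arm is *optimal* if it attains $L^*=\min_iL_i$. The expected number of pulls of arm $i$ is denoted by $N_i$.

An environment satisfies a *self-bounding constraint* (Zimmert and Seldin, 2021) with parameters $\Delta\in[0,1]^K$ and $C\ge0$ if every algorithm has

$$R^T\ge\sum_{i=1}^K\Delta_iN_i-C. \tag{2}$$

Stochastic and corrupted stochastic environments are examples. Let $U=\{i:\Delta_i=0\}$, which we assume nonempty, and let $H=\sum_{i\notin U}(\log T)/\Delta_i$. Theorem 2 of Ito (2021) shows that under (2), for an optimal arm $i^*$, Tsallis-INF satisfies

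$$R^T=O\big(H+\sqrt{CH}+D+K\big),\qquad D=\mathbf E\Big[\sum_{t=1}^T\max_{i\in U}\mathbf E^t[\ell_i^t-\ell_{i^*}^t]\Big], \tag{3}$$

where $\mathbf E^t$ conditions on the past. Theorem 3 of the same paper concerns a log-barrier algorithm, later named LB-INF (Ito et al., 2022). For every sequence $u^t\in[0,1]^K$, even one chosen in hindsight, it gives

$$R^T=O\Big(\sqrt{K\log T\cdot\mathbf E[S(u)]}+K\log T\Big),\qquad S(u)=\sum_{t=1}^T(\ell^t_{i^t}-u^t_{i^t})^2+\sum_{t=1}^{T-1}\|u^t-u^{t+1}\|_1. \tag{4}$$

This hybrid bound implies bounds in terms of $L^*$ and of the following quantities:

- the variation $Q_\infty=\min_{\bar\ell\in[0,1]^K}\mathbf E\sum_t\|\ell^t-\bar\ell\|_\infty^2$;
- the path length $V_1=\mathbf E\sum_t\|\ell^t-\ell^{t+1}\|_1$.

Optimality in (1) refers to total loss, whereas $D$ compares the arms round by round. Hence $D$ can be large even when all arms of $U$ are optimal. For example, consider a corruption of size $C$ after which these arms are still optimal. Bound (3) charges $\sqrt{CH}$ for it when $|U|=1$, but as much as $C$ when $|U|\ge2$.

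It is natural to ask whether $D$ can be replaced by a quantity that depends only on total losses, and whether this is compatible with (4). We show that the replacement is possible, that it is incompatible with (4), and we find the size of the conflict.

**Table 1:** Orders of regret, omitting additive $K\log T$ terms. The lower bounds hold in the ranges given in Corollary 3. The quantity $\bar D\le D$ is defined in Corollary 6.

| Algorithm | Term for ties | Worst case | With $X=\min\{L^*,Q_\infty\}$ | With $V_1$ |
|---|---|---|---|---|
| Tsallis-INF | $D$ | $\sqrt{KT}$ | | |
| LB-INF | needs $\lvert U\rvert=1$ | $\sqrt{KT\log T}$ | $\sqrt{KX\log T}$ | $\sqrt{KV_1\log T}$ |
| Algorithm 1 (this work) | $\bar D$ | $\sqrt{KT\log T}$ | $\sqrt{KX\log T}$ | $K\sqrt{V_1\log T}$ |
| Any tie-tolerant algorithm (this work) | | $\Omega(\sqrt{KT\log T})$ | | $\Omega(K\sqrt{V_1\log V_1})$ |

### 1.1. Contributions of this work

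Our lower bound assumes only that $D$ can be dropped when the totals are exactly equal.

**Definition 1 (Tie-tolerant algorithm)** An algorithm, which may know $K$ and $T$, is *tie-tolerant* if there is a constant $c$, independent of $K$ and $T$, with the following property. In every environment that satisfies (2) and in which all arms of $U$ are optimal when the algorithm is run,
$$R^T\le c\big(H+\sqrt{CH}+K\big).$$

**Theorem 2** *Let $K\ge3$, $\rho\ge1$ and $e^{45}\rho^2\le S\le T/K$. For every algorithm, there is an adaptive environment of at least one of the following two kinds.*

*(a) Constraint (2) holds with $\Delta=(0,\dots,0,\frac12)$ and $C=\sqrt{S\log S}$, the arms $1,\dots,K-1$ are all optimal, and $R^T>\rho$.*

*(b) With probability one, $\sum_t\|\ell^t-\ell^{t+1}\|_1\le S$ and $\sum_t(\ell^t_{i^t}-\bar\ell_{i^t})^2\le S$ for a fixed vector $\bar\ell$, and*
$$R^T\ge\tfrac1{3072}\,K\sqrt{S\log(S/\rho^2)}.$$

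**Corollary 3 (The price of tie tolerance)** *For each tie-tolerant algorithm there is $S_0$, depending only on $c$, such that the following holds. If $K\ge3$ and $\max\{S_0,K^3,\log^4T\}\le S\le T/K$, then some adaptive environment obeying the two budgets in (b) gives*
$$R^T=\Omega\big(K\sqrt{S\log S}\big).$$
*In particular, the worst-case regret is $\Omega(\sqrt{KT\log T})$ for all sufficiently large $T\ge K^4$.*

Thus no tie-tolerant algorithm satisfies (4), and none has $O(\sqrt{KT})$ regret. The ties in Theorem 2 hold in expectation. For algorithms with an anytime square-root guarantee, such as Tsallis-INF, there is also an obstruction on fixed loss sequences.

**Theorem 4** *For every $B\ge1$ there are $c_B>0$ and $T_B$ such that the following holds for $K\ge2$ and $T\ge T_B$. Suppose that an algorithm has $R^t\le B\sqrt t$ for all $t\le T$ on every fixed loss sequence. Then $R^T\ge c_B\sqrt T$ on some fixed sequence in which all arms have the same total loss.*

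Our second contribution is an algorithm matching Corollary 3. For nonempty $U\subseteq[K]$, let $R_U^T=\frac1{|U|}\sum_{i\in U}R_i^T$ be the regret against the average arm of $U$.

**Theorem 5** *Let $K\ge2$ and $T\ge\max\{K,3\}$. In every adaptive environment, Algorithm 1 satisfies, for all nonempty $U\subseteq[K]$,*

$$R_U^T\le\sum_{i\notin U}\Big(30\sqrt{N_i\log T}+224\log T\Big)+246. \tag{5}$$

*For every sequence $u$ as in (4), it also satisfies*

$$R^T=O\Big(\sqrt{K\log T\cdot\min\big\{L^*,\ Q_\infty,\ K\,\mathbf E[S(u)]\big\}}+K\log T\Big). \tag{6}$$

For $|U|=1$, inequality (5) has the form of the pull-count bound in Theorem 3 of Ito (2021). For $U=[K]$, it gives constant regret on the sequences of Theorem 4.

**Corollary 6 (Regret bound with cumulative ties)** *Assume (2), let $U=\{i:\Delta_i=0\}$, and set $\bar D=\frac1{|U|}\sum_{i\in U}(L_i-L^*)$. Then $\bar D\le D$, and Algorithm 1 satisfies*
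$$R^T\le\bar D+O\Big(H+\sqrt{(C+\bar D)H}+1\Big).$$
*In particular, Algorithm 1 is tie-tolerant.*

Fix $\alpha>0$ and take $S\ge T^\alpha$ in the range of Corollary 3. The best regret that a tie-tolerant algorithm can guarantee at path length $S$ is then $\Theta(K\sqrt{S\log T})$. The upper bound is (6) with $u^t=\ell^t$.

**Remark 7 (Scope)** The coefficient one on $\bar D$ cannot be reduced; see Appendix C. Like (3), the logarithmic bound of Corollary 6 requires the self-bounding constraint. We do not decide whether LB-INF itself has logarithmic regret on i.i.d. losses with ties. Numerical constants have not been optimized.

### 1.2. Related work

Jin et al. (2023) extended Ito's analysis of multiple optimal arms to a wide class of regularizers, again comparing tied arms round by round. Ito et al. (2022) and Zhang (2026) sharpened data-dependent best-of-both-worlds bounds. Their stochastic guarantees assume a unique optimal arm.

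The closest precedent for our trade-off is the full-information work of Even-Dar et al. (2008). They showed that $O(\sqrt T)$ regret to the best expert forces $\Omega(\sqrt T)$ regret to the average, and that constant regret to the average is possible at a logarithmic cost. Kapralov and Panigrahy (2011) and Sani et al. (2014) attain the rate $\sqrt{T\log T}$ in that setting. The logarithm in Corollary 3 has the same origin. Even-Dar et al. also bound the regret to the worst expert from below, for algorithms that depend only on differences of cumulative losses. Theorem 4 assumes an anytime guarantee instead.

Under bandit feedback, Lattimore (2015) determined the cost of favouring particular arms. Müller et al. (2025) studied constant regret against one prescribed distribution of full support, with upper and lower bounds on the resulting regret to the best arm. To our knowledge, neither a bound for all subsets as in (5) nor the factor $\sqrt K$ in the data-dependent bounds was known.

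We borrow several tools. Redrawing a loss only after it has been observed is due to Bubeck et al. (2019), who used it to prove an $\Omega(\sqrt{KV_1})$ lower bound. Optimistic updates follow Rakhlin and Sridharan (2013) and Wei and Luo (2018). The form of our learning-rate update and the tracking rule for hints follow Ito (2021). We combine two trackers using confidence-rated experts (Blum and Mansour, 2007; Gaillard et al., 2014).

## 2. Problem Setting

An algorithm maps each *observed history* $\{(i^s,\ell^s_{i^s})\}_{s<t}$ to a distribution from which $i^t$ is drawn. An adaptive environment may randomize, and it chooses $\ell^t$ as a function of all earlier arms and loss vectors. It may be designed for a given algorithm, but it does not see $i^t$ before choosing $\ell^t$.

Logarithms are natural, $(x)_+=\max\{x,0\}$, and $\chi_i$ is the $i$-th unit vector. We write $\mathcal P$ for the set of probability vectors on $[K]$ with positive entries.

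## 3. Lower Bound for Tie-Tolerant Algorithms

We use environments in which a single arm $k$ is noisy. To satisfy (4), an algorithm must pull this arm much more often than the others. A tie-tolerant algorithm cannot do so for every choice of $k$. The adversary can make the noisy arm slightly worse whenever it is favoured, and then randomize over $k$ to restore the tie.

**Proof of Theorem 2** Set
$$M=K-1,\quad n=\lfloor S/3\rfloor,\quad \tau=2Mn,\quad \lambda=\log(S/\rho^2),\quad \varepsilon=\tfrac1{64}\sqrt{\lambda/n}.$$
Then $n\ge S/4$, $\tau\le T$, $45\le\lambda\le n$ and $\varepsilon\le1/64$. Let $U=[M]$.

*The environments.* Fix $k\in U$. Arm $K$ always has loss $1$, and the arms of $U\setminus\{k\}$ always have loss $1/2$. Call round $t$ *active* if $t\le\tau$ and arm $k$ has been pulled fewer than $3n$ times before round $t$. In inactive rounds, arm $k$ has loss $1/2$. Let $\pi^t$ be the probability that the given algorithm assigns to $k$ on the current observed history. We define two environments by the loss of arm $k$ in active rounds.

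- In $\mathcal A_k$, it is a fresh Bernoulli variable with mean $1/2+\beta^t$, where $\beta^t=\varepsilon\,\mathbf 1[t\text{ is active and }\pi^t>1/M]$.
- In $\mathcal B_k$, it is a Bernoulli variable with mean $1/2-\varepsilon$, drawn in round 1 and redrawn independently only after a pull of $k$.

In $\mathcal B_k$ the loss vector changes at most $3n$ times, in one coordinate. At most $3n$ observations differ from $\bar\ell=(\frac12,\dots,\frac12,1)$. Hence both budgets in (b) hold. Moreover, given the observed history, the loss of arm $k$ in an active round of $\mathcal B_k$ is Bernoulli with mean $1/2-\varepsilon$, because its current value has not been seen.

Define the following functions of the observed history:
$$Z^t=\sum_{s\le t,\ s\text{ active}}(\pi^s-1/M)_+,\qquad Z=Z^T.$$

*Step 1: if there is no environment of kind (a), then $\varepsilon\,\mathbf E_{\mathcal A_k}[Z]\le\rho$ for some $k$.* Any algorithm run in $\mathcal A_k$ has

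$$R_U^T=\tfrac12N_K+\mathbf E\Big[\sum_t\big(\mathbf 1[i^t=k]-1/M\big)\beta^t\Big]. \tag{7}$$

For the given algorithm, the last term equals $\varepsilon\,\mathbf E_{\mathcal A_k}[Z]$. Let $\Theta_k=\mathbf E_{\mathcal A_k}\sum_t\beta^t$, also for the given algorithm. If some $\Theta_k$ is zero, then $Z=0$ almost surely in $\mathcal A_k$, and the claim holds.

Otherwise, let $\mathcal A$ be the environment that draws $k$ with probability $w_k\propto1/\Theta_k$ and runs $\mathcal A_k$. In $\mathcal A$, each $i\in U$ has $L_i=T/2+w_i\Theta_i$. This value is independent of $i$ and smaller than $L_K=T$, so all arms of $U$ are optimal. By (7), every algorithm run in $\mathcal A$ has
$$R^T\ge R_U^T\ge\tfrac12N_K-\varepsilon\tau/M\ge\tfrac12N_K-\sqrt{S\log S},$$
which is the required constraint (2). Since $\mathcal A$ is not of kind (a), the given algorithm has
$$\rho\ge R^T\ge\sum_kw_k\,\varepsilon\,\mathbf E_{\mathcal A_k}[Z].$$
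This proves the claim. Fix such a $k$.

*Step 2: change of measure.* Let $P_A$ and $P_B$ be the laws of the observed history in $\mathcal A_k$ and $\mathcal B_k$, and let $F=\{Z>n/4\}$. Markov's inequality gives
$$P_A(F)\le\frac{4\rho}{\varepsilon n}\le\frac{512}{\sqrt\lambda}e^{-\lambda/2}\le e^{-\lambda/4}.$$
The observation laws differ only at the at most $3n$ active pulls of $k$. For Bernoulli laws, $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. The chain rule therefore gives
$$\mathrm{KL}(P_B\|P_A)\le3n\cdot\frac{(2\varepsilon)^2}{3/16}=\frac\lambda{64}.$$
By data processing, $P_B(F)\log(1/P_A(F))\le\mathrm{KL}(P_B\|P_A)+\log2$. Hence
$$P_B(F)\le\frac1{16}+\frac{4\log2}\lambda\le\frac18.$$

*Step 3: regret in $\mathcal B_k$.* Let $Y$ count the active rounds with $Z^t\le n/4$ and $i^t=k$. The value $Z^t$ is determined before $i^t$ is drawn, so
$$\mathbf E_B[Y]=\mathbf E_B\Big[\sum_{t\text{ active}}\mathbf 1[Z^t\le n/4]\,\pi^t\Big]\le\frac\tau M+\frac n4=\frac{9n}4.$$
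Thus $P_B(Y\ge3n)\le3/4$. Outside $F$, the variable $Y$ counts all active pulls of $k$. With probability at least $1/8$ there are therefore fewer than $3n$ such pulls. In that case the first $\tau$ rounds are all active, and another arm is played in at least $2Mn-3n\ge Mn/2$ of them.

Given the observed history and $i^t$, the expected regret against $k$ is at least $\varepsilon$ in an active round with $i^t\ne k$. It is nonnegative in every other round. Consequently
$$R_k^T\ge\frac{\varepsilon Mn}{16}=\frac{M\sqrt{\lambda n}}{1024}\ge\frac{K\sqrt{\lambda S}}{3072},$$
and $\mathcal B_k$ is of kind (b). ■

**Proof of Corollary 3** Apply Theorem 2 with $\rho=S^{2/5}$, which is allowed for large $S$. In an environment of kind (a), we have $H=2\log T\le2S^{1/4}$ and $K\le S^{1/3}$. Tie tolerance would give
$$R^T\le c\big(2S^{1/4}+\sqrt2\,S^{3/8}\log^{1/4}S+S^{1/3}\big)\le\rho$$
for $S\ge S_0$, a contradiction. Hence (b) holds, with $\log(S/\rho^2)=\frac15\log S$. For the last assertion, take $S=T/K\ge\max\{K^3,T^{3/4}\}$. ■

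## 4. Lower Bound for Fixed Loss Sequences

**Proof of Theorem 4** For $\xi^t\in\{-1,0,1\}$, give arm 1 the loss $(1-\xi^t)/2$ and every other arm the loss $(1+\xi^t)/2$. Let $b^t=2\,\mathrm{Prob}[i^t=1]-1$, which is a function of $\xi^1,\dots,\xi^{t-1}$ with values in $[-1,1]$. Put $x^t=\sum_{s\le t}\xi^s$ and $W^t=\sum_{s\le t}b^s\xi^s$. Then $R^t=(|x^t|-W^t)/2$.

Let $\rho\ge0$ be the largest value of $R^T$ over these sequences with $x^T=0$. A prefix of length $t\le T/2$ can be completed to such a sequence with $|x^t|$ nonzero steps. Together with the anytime guarantee, this gives

$$W^t\ge-|x^t|-2\rho,\qquad W^t\ge|x^t|-2B\sqrt t\qquad(t\le T/2). \tag{8}$$

Let $X_n$ be a sum of $n$ independent uniform signs. By the central limit theorem, there are $\kappa>0$ and $n_0$, depending only on $B$, such that $\mathrm{Prob}[X_n\ge6B\sqrt n]\ge\kappa$ for $n\ge n_0$. Choose $J$ with $(1-\kappa)^J\le1/6$. Set $t_0=\lfloor T/2^{J+1}\rfloor$ and $t_k=2^kt_0$, and take $T_B$ large enough that $t_0\ge n_0$.

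Now draw the $\xi^t$ as independent uniform signs. The walk is *absorbed* when $x^t=0$ for some $t\ge t_0$. It *escapes* when $|x^{t_k}|\ge4B\sqrt{t_k}$ for some $k\ge1$. Let $\sigma$ be the first time either happens, capped at $t_J$, and let
$$\mu_k=\mathbf E\big[|x^{t_k}|;\ \text{neither has happened by time }t_k\big].$$
The process $|x^{t\wedge\sigma}|$ is a martingale for $t\ge t_0$. Thus $\mu_k-\mu_{k+1}$ is the contribution to $\mathbf E|x^\sigma|$ of escapes at time $t_{k+1}$.

We claim that $\mu_{k+1}\le(1-\kappa)\mu_k$. By symmetry, consider a surviving walk with $x^{t_k}=x>0$. Put $n=t_k$, $y=4B\sqrt{2n}$ and $\varphi(z)=\mathrm{sign}(z)(|z|-y)_+$. Since $\varphi$ is odd, paths that hit zero contribute nothing to $\mathbf E\varphi(x+X_n)$. On the other paths, $\varphi(z)\le z\,\mathbf 1[z\ge y]$. The contribution of escapes is therefore at least
$$\mathbf E\,\varphi(x+X_n)=\mathbf E[\varphi(x+X_n)-\varphi(X_n)]\ge x\,\mathrm{Prob}[X_n\ge y]\ge\kappa x.$$
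This proves the claim, and hence $\mu_J\le\mu_0/6$.

On escape, the second inequality of (8) gives $W^\sigma\ge|x^\sigma|/2$. In the other cases we use the first. As $W^t$ is a martingale,
$$0=\mathbf E[W^\sigma]\ge\tfrac12(\mu_0-\mu_J)-\mu_J-2\rho\ge\tfrac14\mu_0-2\rho.$$
Finally, $\mu_0=\mathbf E|X_{t_0}|\ge\sqrt{t_0/2}$ by Khintchine's inequality. Thus $\rho\ge c_B\sqrt T$. ■

## 5. MAB Algorithm Based on OFTRL with a Pairwise Regularizer

We use optimistic follow-the-regularized-leader (OFTRL) with one regularization term for each ordered pair of arms. The term for $(i,j)$ is negligible unless $p_i<p_j$. At the uniform distribution on $U$, only the pairs with $i\notin U$ and $j\in U$ therefore contribute. The regularizer grows fast enough to cancel the entire stability term, so these contributions bound the regret.

### 5.1. Algorithm description

Let $\Lambda=\log T\ge1$, $\theta=1-T^{-2}$ and $\delta=T^{-4}$. Define
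$$f(x)=(1-x)\Big(\log\frac{1-x}{\delta x}-1\Big)+\delta x\qquad\text{for }0<x<\frac1{1+\delta},$$
and $f(x)=0$ for $x\ge1/(1+\delta)$. On the first range,

$$f'(x)=-\log\frac{1-x}{\delta x}-\frac1x+1+\delta,\qquad f''(x)=\frac1{x^2(1-x)}. \tag{9}$$

Both $f$ and $f'$ tend to zero at $1/(1+\delta)$, so $f$ is nonnegative, convex and continuously differentiable. Like the regularizer of Ito et al. (2022), it behaves as a log-barrier near $0$ and as an entropy near $1$. Here we apply it to ratios of probabilities:

$$\psi^t(p)=\sum_{i\ne j}\gamma_{ij}^t\,p_j\,f\big(x_{ij}(p)\big),\qquad x_{ij}(p)=\frac{\theta p_i}{p_j}. \tag{10}$$

Each summand is a perspective of a convex function, and $\psi^t$ tends to infinity at the boundary of $\mathcal P$. Hence $\langle L,p\rangle+\psi^t(p)$ has a minimizer $\Psi^t(L)\in\mathcal P$ for every $L\in\mathbb R^K$. Given a hint $m^t\in[0,1]^K$, set

$$r^t=\Psi^t(\hat L^{t-1}),\qquad p^t=\Psi^t(\hat L^{t-1}+m^t),\qquad\hat\ell^t=m^t+\frac{e^t}{p^t_{i^t}}\chi_{i^t}, \tag{11}$$

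where $i^t\sim p^t$, $e^t=\ell^t_{i^t}-m^t_{i^t}$ and $\hat L^t=\sum_{s\le t}\hat\ell^s$. The coefficients are updated by

$$\gamma_{ij}^{t+1}=\gamma_{ij}^t+\frac{4(g_{ij}^t)^2}{\Lambda\gamma_{ij}^t},\qquad g_{ij}^t=\begin{cases}e^t&\text{if }i^t=i\text{ and }p_i^t\le p_j^t,\\-e^tp_i^t/p_j^t&\text{if }i^t=j\text{ and }p_i^t<p_j^t,\\0&\text{otherwise.}\end{cases} \tag{12}$$

For the hints, each arm $i$ keeps two trackers $\mu_{i,1},\mu_{i,2}$ with weights $z_{i,1},z_{i,2}$. In round $t$ we use

$$a_{i,1}^t=1,\qquad a_{i,2}^t=\min\Big\{1,\frac1{Kr_i^t}\Big\},\qquad m_i^t=\frac{\sum_{s=1}^2a_{i,s}^tz_{i,s}\mu_{i,s}}{\sum_{s=1}^2a_{i,s}^tz_{i,s}}. \tag{13}$$

After arm $i=i^t$ shows the loss $y$, we perform the following updates, in this order, for $s=1,2$:

$$z_{i,s}\leftarrow z_{i,s}\Big(1+\frac{a_{i,s}^t}2\big((y-m_i^t)^2-(y-\mu_{i,s})^2\big)\Big),\qquad\mu_{i,s}\leftarrow\mu_{i,s}+\frac{a_{i,s}^t}4(y-\mu_{i,s}). \tag{14}$$

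**Algorithm 1** OFTRL with a pairwise regularizer

**Require:** $K$ and $T$.

1. Set $\gamma_{ij}^1=32$, $\mu_{i,s}=1/2$ and $z_{i,s}=1$ for all indices.
2. For $t=1,\dots,T$:
   - Compute $r^t$, then $m^t$, then $p^t$, using (11) and (13).
   - Draw $i^t\sim p^t$, observe its loss, and form $\hat\ell^t$.
   - Apply the updates (12) and (14).

### 5.2. Regret analysis

Let $D_f$ and $D^t$ be the Bregman divergences of $f$ and $\psi^t$.

**Lemma 8** *Let $0<x\le\theta$ and $s=1-x$.*

*(i) We have $f(x)\ge s\Lambda$ and $|xf'(x)|\le6\Lambda$.*

*(ii) If $|y/x-1|\le s/4$, then $f''(y)\ge1/(2x^2s)$.*

*(iii) For every $y\ge T^{-3}$, we have $f(y)\le7\Lambda(1-y)_+$.*

**Proof** (i) Since $s/(\delta x)\ge T^2$, we have $f(x)\ge s(2\Lambda-1)\ge s\Lambda$. By (9),
$$0\le-xf'(x)\le4\Lambda+x\log(1/x)+1\le6\Lambda.$$

(ii) Here $y\le5x/4$ and $3s/4\le1-y\le5s/4$. As $3s/4>\delta$, formula (9) applies at $y$. The claim follows from $(5/4)^3<2$.

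(iii) Where $f(y)>0$ we have $\delta y\le1-y$, so $f(y)\le(1-y)\log(1/(\delta y))\le7\Lambda(1-y)$. ■

**Lemma 9** *For $0<x\le\theta$, $y>0$, $|g|\le1$ and $\gamma\ge32$,*
$$g\Big(1-\frac yx\Big)\le\gamma D_f(y,x)+\frac{4g^2}{\Lambda\gamma}f(y).$$

**Proof** Put $s=1-x$, $v=1-y/x$, $\eta=4g^2/(\Lambda\gamma)$ and $\tilde g=g+\eta xf'(x)$. Lemma 8(i) gives $|\tilde g|\le2|g|$ and $\eta f(x)\ge4sg^2/\gamma$. By convexity, $f(y)\ge f(x)-xf'(x)v$. It therefore suffices to prove
$$\phi(v):=\tilde gv-\gamma D_f\big(x(1-v),x\big)\le4sg^2/\gamma.$$
For $|v|\le s/4$, Lemma 8(ii) yields
$$\phi(v)\le\tilde gv-\frac{\gamma v^2}{4s}\le\frac{s\tilde g^2}\gamma\le\frac{4sg^2}\gamma.$$
At $v=\pm s/4$, the first of these inequalities gives $\phi(v)\le\frac s4(2-\gamma/16)\le0$. Since $\phi$ is concave and $\phi(0)=0$, it is nonpositive for $|v|>s/4$. ■

**Lemma 10** *For every $t$ and $p\in\mathcal P$,*
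$$\langle\hat\ell^t-m^t,p^t-p\rangle\le D^t(p,p^t)+\psi^{t+1}(p)-\psi^t(p).$$

The right-hand side is the skewed Bregman divergence $D^{t+1,t}(p,p^t)$ of Ito (2021).

**Proof** Let $k=i^t$. Since $p$ and $p^t$ both sum to one, the left-hand side equals
$$e^t\Big(1-\frac{p_k}{p_k^t}\Big)=\sum_{j\ne k}e^t\Big(p_j-\frac{p_j^tp_k}{p_k^t}\Big)=\sum_{i\ne j}p_j\,g_{ij}^t\Big(1-\frac{x_{ij}(p)}{x_{ij}(p^t)}\Big).$$
In the last step, the $j$-th summand becomes the term for $(k,j)$ if $p_k^t\le p_j^t$, and the term for $(j,k)$ otherwise.

The gradient of $(p_i,p_j)\mapsto p_jf(x_{ij})$ is $\big(\theta f'(x_{ij}),\,f(x_{ij})-x_{ij}f'(x_{ij})\big)$. Substituting this into the definition of $D^t$ gives
$$D^t(p,p^t)=\sum_{i\ne j}\gamma_{ij}^t\,p_j\,D_f\big(x_{ij}(p),x_{ij}(p^t)\big).$$
Whenever $g_{ij}^t\ne0$, we have $x_{ij}(p^t)\le\theta$ and $|g_{ij}^t|\le1$. Apply Lemma 9 to these pairs, multiply by $p_j$ and sum, using (12). The other pairs add nonnegative terms to the right-hand side. ■

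**Proposition 11** *Let $G_{ij}=\sum_t(g_{ij}^t)^2$. For every probability vector $q$,*
$$\sum_iq_iR_i^T\le\sum_{i\ne j}(q_j-q_i)_+\Big(21\sqrt{\Lambda\,\mathbf E[G_{ij}]}+224\Lambda\Big)+246.$$

**Proof** Let $\Phi^t=\min_{p\in\mathcal P}\{\langle\hat L^{t-1},p\rangle+\psi^t(p)\}$. By the first-order condition for $p^t$, every $p\in\mathcal P$ satisfies
$$\langle\hat L^{t-1}+m^t,p\rangle+\psi^t(p)=\langle\hat L^{t-1}+m^t,p^t\rangle+\psi^t(p^t)+D^t(p,p^t).$$
Combining this with Lemma 10 gives
$$\langle\hat L^t,p\rangle+\psi^{t+1}(p)\ge\langle\hat L^{t-1},p^t\rangle+\psi^t(p^t)+\langle\hat\ell^t,p^t\rangle.$$
Hence $\Phi^{t+1}\ge\Phi^t+\langle\hat\ell^t,p^t\rangle$. Since $\Phi^1\ge0$, we obtain

$$\sum_{t=1}^T\langle\hat\ell^t,p^t-\tilde q\rangle\le\psi^{T+1}(\tilde q)\qquad\text{for all }\tilde q\in\mathcal P. \tag{15}$$

Take $\tilde q=(1-1/T)q+\mathbf 1/(KT)$. As $\hat\ell^t$ is unbiased, the expectation of the left-hand side is at least $\sum_iq_iR_i^T-1$. All ratios $x_{ij}(\tilde q)$ are at least $T^{-3}$, so Lemma 8(iii) gives
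$$\psi^{T+1}(\tilde q)\le7\Lambda\sum_{i\ne j}\gamma_{ij}^{T+1}\big((q_j-q_i)_++T^{-2}\tilde q_i\big).$$
By (12), $(\gamma_{ij}^{t+1})^2\le(\gamma_{ij}^t)^2+9(g_{ij}^t)^2/\Lambda$. Therefore
$$\Lambda\gamma_{ij}^{T+1}\le32\Lambda+3\sqrt{\Lambda G_{ij}}\le35T.$$
The terms containing $T^{-2}$ sum to at most $245K/T\le245$. Taking expectations in (15) and applying Jensen's inequality completes the proof. ■

Proposition 11 holds for any hints in $[0,1]^K$ fixed before the draw of $i^t$. The particular rule (13) is needed only for (6), through two lemmas proved in the appendix.

**Lemma 12** *For all $i$ and $t$, we have $r_i^t/2\le p_i^t\le2r_i^t$.*

**Lemma 13** *On every sample path, for every arm $i$, every $s\in\{1,2\}$ and every sequence $u_i^t\in[0,1]$,*
$$\sum_{t:\,i^t=i}a_{i,s}^t(e^t)^2\le6\sum_{t:\,i^t=i}a_{i,s}^t(\ell_i^t-u_i^t)^2+48\sum_{t=1}^{T-1}|u_i^t-u_i^{t+1}|+9.$$

**Proof of Theorem 5** The variable $g_{ij}^t$ vanishes unless $p_i^t\le p_j^t$. In that case its conditional second moment is at most
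$$p_i^t+p_j^t(p_i^t/p_j^t)^2\le2p_i^t.$$
Thus $\mathbf E[G_{ij}]\le2N_i$. If $q$ is uniform on $U$, then $\sum_j(q_j-q_i)_+=\mathbf 1[i\notin U]$. Proposition 11 now gives (5).

For (6), let $j$ be an optimal arm and put $G=\sum_{i\ne j}G_{ij}$. Proposition 11 with $q=\chi_j$ and the Cauchy–Schwarz inequality give

$$R^T=O\big(\sqrt{K\Lambda\,\mathbf E[G]}+K\Lambda\big). \tag{16}$$

A round with $i^t\ne j$ adds at most $(e^t)^2$ to $G$. By Lemma 12, a round with $i^t=j$ adds
$$(e^t)^2\sum_{i:\,p_i^t<p_j^t}(p_i^t/p_j^t)^2\le(e^t)^2\min\{K,1/p_j^t\}\le2Ka_{j,2}^t(e^t)^2.$$
Apply Lemma 13 with $s=1$ to every arm, and with $s=2$ to arm $j$. This yields

$$G=O\Big(S(u)+K\sum_{t:\,i^t=j}a_{j,2}^t(\ell_j^t-u_j^t)^2+K\sum_{t=1}^{T-1}|u_j^t-u_j^{t+1}|+K\Big). \tag{17}$$

Since $a_{j,2}^t\le1$, we have $G=O(KS(u)+K)$. With (16), this proves the third bound in (6).

Next take $u^t=\bar\ell$ for a fixed vector $\bar\ell$. Lemma 12 gives $Ka_{j,2}^tp_j^t\le2$, so (17) implies
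$$\mathbf E[G]=O\Big(\mathbf E\sum_t(\ell^t_{i^t}-\bar\ell_{i^t})^2+\mathbf E\sum_t(\ell_j^t-\bar\ell_j)^2+K\Big).$$
For the vector defining $Q_\infty$, this is $O(Q_\infty+K)$, which proves the second bound. For the first, we may assume $R^T\ge0$. Taking $\bar\ell=0$ gives $\mathbf E[G]=O(R^T+L^*+K)$, and we solve (16) for $R^T$. ■

**Proof of Corollary 6** An average over $U$ is at most the maximum in each round, so $\bar D\le D$. Also $R^T=R_U^T+\bar D$, and we may assume $R_U^T\ge0$. By the Cauchy–Schwarz inequality and (2),
$$\sum_{i\notin U}\sqrt{N_i\Lambda}\le\sqrt{H\sum_i\Delta_iN_i}\le\sqrt{H(R_U^T+\bar D+C)}.$$
Since $\Delta_i\le1$, inequality (5) gives
$$R_U^T\le30\sqrt{HR_U^T}+30\sqrt{H(\bar D+C)}+224H+246.$$
Use $30\sqrt{HR_U^T}\le R_U^T/2+450H$ and rearrange. ■

## 6. Conclusion

The round-by-round term $D$ in (3) can be replaced by the average cumulative gap $\bar D$, with the best possible coefficient. Against adaptive adversaries and in the stated parameter ranges, this costs a factor $\Theta(\sqrt{\log T})$ over the minimax rate and a factor $\Theta(\sqrt K)$ over the hybrid bound (4). The bounds in terms of $L^*$ and $Q_\infty$ are unaffected. The exact trade-off remains open when small regret is required only on fixed sequences with equal totals. Theorem 4 gives a lower bound for that problem under an anytime guarantee.

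## Appendix A. Proof of Lemma 12

We omit the superscript $t$. Let $h(x)=f(x)-xf'(x)$, which is nonincreasing. Then
$$\partial_i\psi=\sum_{j\ne i}\big(\theta\gamma_{ij}f'(x_{ij})+\gamma_{ji}h(x_{ji})\big).$$
Let $a$ maximize and $b$ minimize $p_i/r_i$. When the argument moves from $r$ to $p$, every term of $\partial_a\psi$ weakly increases and every term of $\partial_b\psi$ weakly decreases. The first-order conditions for $r$ and $p$ give
$$\big(\partial_a\psi(p)-\partial_a\psi(r)\big)-\big(\partial_b\psi(p)-\partial_b\psi(r)\big)=m_b-m_a\le1.$$
Hence none of these terms changes by more than one.

Suppose that $p_a/r_a>2p_b/r_b$. If $r_a\le r_b$, then $x=x_{ab}(r)\le\theta$ and $x_{ab}(p)>2x$. Integrating Lemma 8(ii) over an interval of length $x(1-x)/4$ shows that $f'(x_{ab})$ increases by at least $1/(8x)$. The term $\theta\gamma_{ab}f'(x_{ab})$ then increases by at least $4$, a contradiction.

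If $r_b<r_a$, then $x=x_{ba}(r)\le\theta$ and $x_{ba}(p)<x/2$. In the same way, $\theta\gamma_{ba}f'(x_{ba})$ decreases by at least $4$, again a contradiction.

Thus $p_a/r_a\le2p_b/r_b$. The lemma follows because $p_b/r_b\le1\le p_a/r_a$. ■

## Appendix B. Proof of Lemma 13

Fix $i$, and sum only over rounds in which it is pulled. In such a round, write $y=\ell_i^t$, $a_s=a_{i,s}^t$, $\lambda=(y-m_i^t)^2$ and $\lambda_s=(y-\mu_{i,s})^2$, using the values before the update. The trackers stay in $[0,1]$ and the weights stay positive.

By convexity and (13), $\sum_sa_sz_{i,s}(\lambda-\lambda_s)\le0$. Hence $z_{i,1}+z_{i,2}$ never exceeds $2$. For $x=a_s(\lambda-\lambda_s)/2$, we have $|x|\le1/2$ and $x^2\le a_s(\lambda+\lambda_s)/4$. Therefore
$$\log(1+x)\ge x-x^2\ge a_s(\lambda-3\lambda_s)/4.$$
Summing this inequality gives

$$\sum a_s\lambda\le3\sum a_s\lambda_s+4\log2. \tag{18}$$

Let $\mu$ and $\mu'$ be the values of tracker $s$ before and after an update, and let $u=u_i^t$. Since $2(y-\mu)(u-\mu)\ge\lambda_s-(y-u)^2$,
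$$(\mu'-u)^2-(\mu-u)^2=-\frac{a_s}2(y-\mu)(u-\mu)+\frac{a_s^2}{16}\lambda_s\le-\frac{a_s}8\lambda_s+\frac{a_s}4(y-u)^2.$$
The initial squared distance is at most $1/4$. Changing $u$ by $d$ changes the squared distance by at most $2|d|$. Telescoping yields
$$\sum a_s\lambda_s\le2\sum a_s(y-u)^2+16\sum_{t=1}^{T-1}|u_i^t-u_i^{t+1}|+2.$$
Substitute this into (18) and use $6+4\log2\le9$. ■

## Appendix C. The Coefficient of $\bar D$

Take $U=[K]$ and any $d\in[0,T/2]^K$ with $\min_id_i=0$. For a permutation $\sigma$, let arm $i$ have independent Bernoulli losses with mean $1/2+d_{\sigma(i)}/T$. Then (2) holds with $\Delta=0$ and $C=0$, and $\bar D=\frac1K\sum_id_i$.

The regret is the expectation of $\frac1T\sum_td_{\sigma(i^t)}$, which lies in $[0,\|d\|_\infty]$. In the reference environment whose means are all $1/2$, this expectation averages to $\bar D$ over $\sigma$.

The KL divergence of the observed history from its reference law is at most $4\|d\|_\infty^2/T$. By Pinsker's inequality, every algorithm therefore has, for some $\sigma$,
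$$R^T\ge\bar D-\sqrt{2/T}\,\|d\|_\infty^2\ge\bar D\big(1-K\|d\|_\infty\sqrt{2/T}\big).$$
Fix $K$ and let $\|d\|_\infty\to\infty$ with $\|d\|_\infty=o(\sqrt T)$. This shows that no algorithm satisfies Corollary 6 with a coefficient smaller than one on $\bar D$. ■
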